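# ReLU neural network expression of Gaussian posteriors: matching size bounds for typical orientations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many nonzero weights a ReLU network needs to express a Gaussian posterior in $N\ge2$ variables, when depth and weight magnitudes are unrestricted. Let the density be proportional to $\exp(-|Ax|^2/2)$, let $s_1\ge\dots\ge s_N$ be the singular values of $A$, and let $h$ be the least $k\ge0$ with $s_{k+1}\le2^ks_{N-k}$. For total variation error $\eta\le1/2$, or Hellinger error $\eta\le1/3$, size $O(N\log(N/\eta)+Nh)$ suffices. For every spectrum this is optimal up to an absolute constant, for all orientations of the principal axes outside a set of Haar measure $2^{-N}$. The first term is necessary for every orientation. For uniform error $\varepsilon\le1/4$ in the unnormalized density, the optimal size in the worst case over $A$ has order $N^2+N\log(1/\varepsilon)$. We apply the bounds to linear inverse problems and to identifiable, finite-parametric nonlinear problems in the small noise limit.

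**Keywords:** Bayesian inverse problems, posterior concentration, deep networks, lower bounds

**MSC 2020:** 62F15, 68T07, 41A25, 52A23

## 1 Introduction

Inference methods for Bayesian inverse problems evaluate the posterior density many times, which motivates replacing it by a neural network (NN for short). Opschoor, Schwab and Zech [14] proved dimension-independent expression rates for such neural posteriors. Their constants may deteriorate as the noise vanishes. In that regime they turn to Gaussian approximations, that is, to
$$g_A(x):=\exp(-|Ax|^2/2),\qquad x\in\mathbb R^N,\quad A\in\mathbb R^{N\times N}\text{ invertible}.$$
By [14, Proposition 6.2], ReLU NNs approximate $g_A$ uniformly to accuracy $O(\varepsilon)$ with size
$$O\big((1+\log(1/\varepsilon))^2+N\log(1/\varepsilon)+N^2\big).\tag{1}$$
The last term pays for the entries of $A$ [14, Remark 6.3]. Concentration along submanifolds is left to future work in [14, Section 7]. When the submanifold is a linear subspace, this is the case of ill-conditioned $A$.

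The present paper shows how far (1) can be improved, and identifies the property of the spectrum of $A$ that governs the cost of concentration.

### 1.1 Earlier results on the expression of Gaussians

The bound (1) builds on the emulation of radial functions in [13]. For $A=\mathrm{Id}$ on the unit cube, size $O(N\log(N/\varepsilon)+\log^2(1/\varepsilon))$ was obtained in [8, Corollary 13], using step units in addition to ReLUs. The squared logarithm also occurs in the emulation of the exponential in [12, Lemma F.12].

In [8, 19], lower bounds logarithmic in the accuracy were derived by counting affine pieces. The order $N\log(1/\varepsilon)$ is known to be optimal for the related problem of lifted polyhedral approximation of the ball [3]. We know of no NN lower bound that detects the spectrum of $A$.

The usual tool at unrestricted depth is the VC dimension, which can be quadratic in the size [1, 7]. If half of the singular values exceed the others by a factor $2^h$, specifying the posterior takes about $N^2h$ bits. That tool therefore cannot be expected to give more than $N\sqrt h$.

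Our constructions combine known devices: bit extraction [2], shift-and-add evaluation of the exponential [11], medians of shifted networks [9], and Kronecker substitution. The last was used for matrix products on unit-cost machines in [10, Observation 16]. In [17], vectors were packed into single neurons, with a size quadratic in the width.

### 1.2 Contributions

Define the *concentration index*
$$h(A):=\min\{k\in\mathbb N_0:\ s_{k+1}\le2^ks_{N-k}\}.\tag{2}$$
Thus, once $h$ singular values are discarded at each end, the remaining condition number is at most $2^h$.

Our first main result, Theorem 4.6, shows that the least size for total variation error $\eta\le1/2$ has order
$$N\log(N/\eta)+N\,h(A).$$
The upper bound and the necessity of the first term hold for every $A$. The second term is necessary for all but a fraction $2^{-N}$ of the orientations. Some exceptions are unavoidable, since diagonal matrices cost only $O(N\log(N/\eta))$.

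The second, Theorem 4.7, concerns the uniform norm. The first term of (1) can be deleted. The other two are necessary in the worst case over $A$, even for accuracy $1/4$ in the case of $N^2$.

The main new argument is the lower bound $Nh$. It recovers information on the principal axes from only a few affine pieces of the network, on each of which the network is a linear circuit of low algebraic degree. Degree counting for generic linear maps is classical [5]. The difficulty here is to select pieces that reveal many axes while being cheap to describe.

### 1.3 Notation

Throughout, $N\ge2$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. The probability measure with density proportional to $g_A$ is $\gamma_A$. The Hellinger distance is normalized so that $d_H^2\le d_{TV}\le\sqrt2\,d_H$.

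### 1.4 Structure of the present paper

Section 2 fixes the setting. Section 3 gives the constructions, and Section 4 the lower bounds and the main theorems. Section 5 treats Bayesian inversion, and Section 6 concludes. The longer proofs are collected in Appendix A.

## 2 Neural posteriors

### 2.1 Network architecture

As in [14, Section 4.1], an NN is a composition of affine maps with the componentwise activation $t_+=\max\{0,t\}$ between them. Its *size* is the number of nonzero weights and biases. These may be arbitrary real numbers.

We use the calculus of [14, Section 4.2]. In particular, consider a program of $n$ steps on a bounded number of registers, where each step is an affine map, a maximum or a minimum. It is realized by an NN of size and depth $O(n)$. By [19, proof of Proposition 2], a program of $O(B)$ steps computes the piecewise linear interpolant of $t^2$ at the nodes $j2^{-B}$, $0\le j\le2^B$. Its error on $[0,1]$ is at most $4^{-B}$.

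### 2.2 Error criteria

A *box* $Q$ is a product of $N$ closed intervals, possibly unbounded. If $0<\int_Qf_+<\infty$, let $\nu_{f,Q}$ be the probability measure with density proportional to $1_Qf_+$. Set
$$\begin{aligned}
\mathcal C_{TV}(A,\eta)&:=\min\{\operatorname{size}(f):\ d_{TV}(\gamma_A,\nu_{f,Q})\le\eta\text{ for some box }Q\},\\
\mathcal C_\infty(A,\varepsilon)&:=\min\{\operatorname{size}(f):\ \|g_A-f\|_{L^\infty(\mathbb R^N)}\le\varepsilon\}.
\end{aligned}$$
Define $\mathcal C_H$ like $\mathcal C_{TV}$, with $d_H$. Allowing a box makes the lower bounds applicable to uniform priors.

A translation of the input at most doubles the size, so nonzero means are covered as well. Note also that
$$h(A)\le\min\{\lfloor N/2\rfloor,\ \lceil\log_2(s_1/s_N)\rceil\}.$$

## 3 DNN surrogates of Gaussian densities

### 3.1 Basic operations

**Lemma 3.1.** *For $B\in\mathbb N$ and $\delta\in(0,1)$, a program of $O(B)$ steps successively computes the binary digits of $\lfloor t\rfloor$, and $\lfloor t\rfloor$ itself, for all $t\in[0,2^B)$ with fractional part at most $1-\delta$.*

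*Proof.* Let $\chi(r):=\min\{1,(1+r/\delta)_+\}$ and start with $r=t$. For $i=B-1,\dots,0$ set $d_i:=\chi(r-2^i)$ and $r\leftarrow r-2^id_i$. The argument of $\chi$ never lies in $(-\delta,0)$, so $d_i$ is the correct digit. Finally $\lfloor t\rfloor=t-r$. □

**Lemma 3.2.** *For $\beta\in(0,1/2]$, a program of $O(\log(1/\beta))$ steps computes a function $e_\beta:\mathbb R\to[0,1]$ with $|e_\beta(t)-e^{-t}|\le\beta$ for all $t\ge0$.*

*Proof.* Clip $t$ to $[0,\log(2/\beta)]$, which causes an error at most $\beta/2$. Put $\Delta:=2/\beta$. Apply Lemma 3.1 with $\delta=1/4$ to each of the numbers $u_j:=\Delta t+j/3$, $j=0,1,2$. Starting from $p=1$, update after each digit
$$p\leftarrow\max\{e^{-2^i/\Delta}p,\ p-d_i\}.$$
Always $p\in[0,1]$. For exact digits the result is $e^{-\lfloor u_j\rfloor/\Delta}$, which is within $\beta/2$ of $e^{-t}$. At most one $u_j$ has fractional part above $3/4$, so the median of the three results has the same accuracy. □

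**Lemma 3.3.** *Let $Z\in\mathbb Z^{N\times N}$ and $B\in\mathbb N$. An NN of size $O(NB)$ computes $|Z\xi|^2$ exactly for all $\xi\in\mathbb Z^N$ with $|Z\xi|_\infty<2^{B-1}$.*

*Proof.* Put $w_i:=(Z\xi)_i+2^{B-1}\in\{0,\dots,2^B-1\}$. The number
$$t_1:=\sum_{i=1}^Nw_i2^{-(i-1)B}$$
is a single affine function of $\xi$. With $t_{i+1}:=2^B(t_i-w_i)$ we have $w_i=\lfloor t_i\rfloor$. All $t_i$ are multiples of $2^{-NB}$, so Lemma 3.1 with $\delta=2^{-NB}$ extracts $w_1,\dots,w_N$ in turn. After each extraction, add $(w_i-2^{B-1})^2$ to a register. The rescaled interpolant of Section 2.1 computes these squares exactly. □

### 3.2 Expression bounds

**Proposition 3.4.** *For all invertible $A$ and all $\varepsilon,\eta\in(0,1/2]$,*
$$\mathcal C_\infty(A,\varepsilon)\le C\big(N^2+N\log(1/\varepsilon)\big),\qquad\mathcal C_{TV}(A,\eta)\le CN\big(\log(N/\eta)+h(A)\big).$$
*The second bound is attained with $f\ge0$ and $Q=\mathbb R^N$.*

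The proof is in Appendix A.1.

## 4 Lower bounds

### 4.1 Cells of a network

Let $f$ be a nonzero NN, $Q$ a box, and $W\ge\operatorname{size}(f)+4N$ an integer. Repeatedly delete units whose bias and incoming weights all vanish. At most $\operatorname{size}(f)$ units remain, including the output. For each finite side of $Q$, add a unit without outgoing edges whose preactivation, $x_j-a$ or $b-x_j$, defines that side.

Regard biases as weights on edges from a constant input. After padding with isolated units and zero weights, we obtain an acyclic graph with $W$ units and $W$ edge weights $\theta\in\mathbb R^W$. There are at most
$$\big((N+W+1)W\big)^W\tag{3}$$
such graphs.

For a set $S$ of units, replace the activation by the identity on $S$ and by zero elsewhere. The preactivation of unit $i$ becomes an affine function $\ell_{S,i}(x)$. Its coefficients are polynomials in $\theta$ of degree at most $W$. Put
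$$P_S:=\{x:\ \ell_{S,i}(x)\ge0\text{ for }i\in S,\ \ \ell_{S,i}(x)\le0\text{ for }i\notin S\}.$$
By induction over the units, the $\ell_{S,i}$ are the true preactivations on $P_S$.

Call $P_S$ a *cell* if $S$ contains the output and the added side units, and if on some nonempty open set exactly the units in $S$ have positive preactivation. This then holds throughout the interior of $P_S$. Consequently:

- there are at most $2^W$ cells, each with at most $W$ facets;
- their interiors are disjoint, and they cover $Q\cap\{f>0\}$ up to a null set;
- on each cell, $f$ is affine and nonnegative.

Suppose now that $d_{TV}(\gamma_A,\nu_{f,Q})\le\eta\le1/2$. Pass to the coordinates $z=Ax$. The two measures become the standard Gaussian $\gamma$, with density $\varphi$, and a measure $\nu$, with density $p$. Set
$$G:=\{z:\ |p-\varphi|\le\tfrac32\eta(p+\varphi),\ \ |z|^2\le24N\}.$$
On $G$ we have
$$1/7\le p/\varphi\le7,\qquad|\log(p/\varphi)|\le4\eta.\tag{4}$$
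Call a cell $P$ *good* if $\gamma(P\cap G)\ge\nu(P)/48$. By (4), good cells satisfy
$$\nu(P\cap G)\ge\nu(P)/336>0.\tag{5}$$

**Lemma 4.1.** *We have $\sum_{P\text{ good}}\gamma(P\cap G)\ge1/48$. Every good cell lies in $\{|z|\le\rho\}$, where $\rho:=C_0N^{3/2}$ with an absolute constant $C_0\ge8$.*

*Proof.* Since $\int|p-\varphi|\le2\eta$, the first condition defining $G$ holds on a set of $(\nu+\gamma)$-measure at least $2/3$. There $p\le7\varphi$, so this set has $\gamma$-measure at least $1/12$. Markov's inequality for $|z|^2$ gives $\gamma(G)\ge1/24$. The cells that are not good contribute at most $1/48$ to $\gamma(G)$, which proves the first claim.

Let $P$ be good and $v\in P$. Put $J:=1345$ and $t_j:=j/(J(N+1))$ for $1\le j\le J$. The map $z\mapsto(1-t_j)z+t_jv$ sends $P$ into itself and multiplies $p$ by at least $1-t_j$. The image of $P\cap G$ therefore has $\nu$-measure at least
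$$(1-t_j)^{N+1}\nu(P\cap G)\ge\nu(P)/1344.$$
It lies in the ball of radius $\sqrt{24N}$ about $t_jv$. If $|v|>2J(N+1)\sqrt{24N}$, these $J$ balls are disjoint, and their total mass in $P$ exceeds $\nu(P)$. This is impossible. □

### 4.2 The cost of dimension and accuracy

A polytope with few facets and large volume cannot lie mostly in a thin spherical shell. Rademacher and Vempala [15, Theorem 6] proved this for polynomially many facets, by a recursion over cones on facets. We use the following variant, which is explicit in the number of facets. It is proved in Appendix A.2.

**Lemma 4.2.** *Let $X$ be uniform on a full-dimensional polytope $P\subset\mathbb R^n$ with at most $m$ facets. Then*
$$\big(\operatorname{Var}|X|^2\big)^{1/2}\ge c\,\frac{\sqrt n}{\log m}\operatorname{vol}(P)^{2/n}.$$

**Proposition 4.3.** *For all invertible $A$, $\eta\in(0,1/2]$ and $\varepsilon\in(0,1/4]$,*
$$\mathcal C_{TV}(A,\eta)\ge cN\log(N/\eta),\qquad\mathcal C_\infty(A,\varepsilon)\ge cN\log(1/\varepsilon).$$

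The proof is in Appendix A.3.

### 4.3 The cost of concentration

**Definition 4.4.** The matrix $A$ is *$W$-coverable* if some weighted graph with $W$ units and $W$ edges has a family of polyhedra $P_S$ with the following properties. Each has nonempty interior and lies in $\{|Ax|\le\rho\}$, and their union has $\gamma_A$-measure at least $1/48$.

This property is invariant under scaling of $A$. Lemma 4.1 gives
$$\mathcal C_{TV}(A,1/2)+4N\le W\ \Longrightarrow\ A\text{ is }W\text{-coverable}.\tag{6}$$

If $\|g_A-f\|_\infty\le1/4$, then the cells of $f-1/2$ lie in $\{|Ax|\le2\}$ and cover $\{|Ax|\le1/2\}$ up to a null set. These cells show that $4\sqrt N A$ is coverable. Hence
$$\mathcal C_\infty(A,1/4)+4N+1\le W\ \Longrightarrow\ A\text{ is }W\text{-coverable}.\tag{7}$$

**Proposition 4.5.** *There are absolute constants $c_1,C_1>0$ such that the following holds. If $h(A)\ge C_1\log N$ and $W=\lfloor c_1Nh(A)\rfloor$, then the orthogonal matrices $O$ for which $AO$ is $W$-coverable lie in a set of Haar measure at most $2^{-N}$.*

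The proof is in Appendix A.4. We enlarge $C_1$ so that $h(A)\ge C_1\log N$ implies $4N+2\le c_1Nh(A)/2$.

### 4.4 Optimal network size

**Theorem 4.6.** *Let $N\ge2$ and let $A$ be invertible. For all $\eta\in(0,1/2]$,*
$$cN\log(N/\eta)\le\mathcal C_{TV}(A,\eta)\le CN\big(\log(N/\eta)+h(A)\big).$$
*For all orthogonal $O$ outside a set of Haar measure at most $2^{-N}$, and simultaneously for all these $\eta$,*
$$\mathcal C_{TV}(AO,\eta)\asymp N\log(N/\eta)+N\,h(A).$$
*The same statements hold for $\mathcal C_H$ with $\eta\in(0,1/3]$.*

*Proof.* The first statement is contained in Propositions 3.4 and 4.3. Since $h(AO)=h(A)$, it implies the second if $h(A)<C_1\log N$. Otherwise, (6) and Proposition 4.5 supply the remaining bound $\mathcal C_{TV}(AO,\eta)\ge c_1Nh(A)/2$. Finally,
$$\mathcal C_{TV}(A,\sqrt2\eta)\le\mathcal C_H(A,\eta)\le\mathcal C_{TV}(A,\eta^2).\qquad\square$$

**Theorem 4.7.** *For $N\ge2$ and $\varepsilon\in(0,1/4]$,*
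$$\sup_{A\text{ invertible}}\mathcal C_\infty(A,\varepsilon)\asymp N^2+N\log(1/\varepsilon).$$
*If $h(A)\ge C_1\log N$, then $\mathcal C_\infty(AO,1/4)\ge cNh(A)$ for all $O$ outside a set of Haar measure at most $2^{-N}$.*

*Proof.* The second statement follows from (7) and Proposition 4.5. Now let $\lfloor N/2\rfloor$ singular values equal $2^N$ and let the others equal $1$. Then $h(A)=\lfloor N/2\rfloor$, which gives the lower bound $cN^2$ for large $N$. For bounded $N$ that bound is trivial. Propositions 3.4 and 4.3 give the rest. □

## 5 Application to Bayesian inference

### 5.1 Concentration along subspaces

Take a standard Gaussian prior on $\mathbb R^N$. Observe $K$ orthonormal linear functionals, $1\le K\le N/2$, with independent centered Gaussian noise of standard deviation $\sigma\le1/2$.

For every datum, the posterior is a translate of $\gamma_A$. Here $K$ singular values of $A$ equal $(1+\sigma^{-2})^{1/2}$ and the others equal $1$. Hence
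$$h(A)=\min\big\{K,\ \lceil\tfrac12\log_2(1+\sigma^{-2})\rceil\big\}.$$
For each $\sigma$, and all but a fraction $2^{-N}$ of the observed subspaces, the optimal size for total variation error $\eta\le1/2$ therefore has order
$$N\log(N/\eta)+N\min\{K,\log(1/\sigma)\}.$$
The cost grows logarithmically in the noise level until it reaches the number of entries of the observation matrix.

### 5.2 Ill-posed spectra

If $s_j=j^{-a}$ with $a>0$, then $h(A)=O(\log N)$. The optimal size has order $N\log(N/\eta)$ for every orientation.

If $s_j=\exp(-j^\alpha)$ with $0<\alpha\le1$, then (2) gives $h(A)\asymp N^\alpha$. For typical orientations the optimal size has order $N^{1+\alpha}+N\log(1/\eta)$. The constants in these two examples depend on $a$ and $\alpha$.

### 5.3 Nonlinear problems with small noise

Let $U:=[-1,1]^N$ carry the uniform prior, as in [14]. Let $\mathcal G:U\to\mathbb R^K$ be a continuous parameter-to-observation map, for example that of a parametric PDE.

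**Corollary 5.1.** *Assume that $\mathcal G$ is differentiable at an interior point $y^\dagger$, with injective Jacobian $J$, and that $\mathcal G(y)\ne\mathcal G(y^\dagger)$ for $y\ne y^\dagger$. Let $\mu_n$ be the posterior for the datum $\mathcal G(y^\dagger)$ and centered Gaussian noise with positive definite covariance $\Gamma/n$. Put $A:=(J^\top\Gamma^{-1}J)^{1/2}$.*

*Let $\mathcal C_n(\eta)$ be the least size of an NN $f$ with $d_{TV}(\mu_n,\nu_{f,U})\le\eta$. For $\eta\le1/4$ and $n\ge n_0(\mathcal G,y^\dagger,\Gamma,\eta)$,*
$$\tfrac12\mathcal C_{TV}(A,2\eta)\le\mathcal C_n(\eta)\le CN\big(\log(N/\eta)+h(A)\big).$$
*For every such $\mathcal G$, some $\Gamma$ gives $\mathcal C_n(\eta)\asymp N^2+N\log(1/\eta)$ for all these $\eta$ and $n$.*

*Proof.* We use the Laplace approximation, cf. [16]. By compactness, $|\mathcal G(y)-\mathcal G(y^\dagger)|$ is bounded below by a positive multiple of $|y-y^\dagger|$. Dominated convergence then shows that, in the variable $x=\sqrt n(y-y^\dagger)$, the posterior tends to $\gamma_A$ in total variation. Choose $n_0$ so that the distance is at most $\eta/4$.

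The change of variables preserves boxes and at most doubles sizes. This gives the lower bound. For the upper bound, apply Proposition 3.4 with error $\eta/4$. The resulting measure is within $\eta/2$ of $\mu_n$, and conditioning it on $U$ costs at most a further $\eta/2$.

Since $J$ is injective, every positive definite matrix equals $J^\top\Gamma^{-1}J$ for some $\Gamma$. Choose one with $h(A)=\lfloor N/2\rfloor$ and a nonexceptional orientation in Theorem 4.6. □

## 6 Conclusions and further directions

In the uniform norm and in the worst case over $A$, exactly one of the three terms in (1) can be removed. In the Hellinger and total variation distances, $N^2$ is replaced by $N\log N+Nh(A)$, and for typical orientations no further improvement is possible. The lower bounds hold at every depth and for arbitrary real weights.

The network attaining the total variation bound has depth proportional to its size and uses exponentially large weights. We make no claim about its numerical stability, or about the optimal size under depth or precision constraints. We have also not determined $\mathcal C_\infty(A,\varepsilon)$ for well-conditioned $A$, nor exhibited an explicit hard orientation.

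## A Proofs

### A.1 Proof of Proposition 3.4

**Step 1. The uniform bound.** Put $R:=\sqrt{2\log(3/\varepsilon)}$ and compute $w_i:=\min\{|(Ax)_i|,R\}$, with size $O(N^2)$. Then $|e^{-|w|^2/2}-g_A(x)|\le\varepsilon/3$. Square each $w_i$ with error at most $\varepsilon/(3N)$, sum, halve, and apply $e_{\varepsilon/3}$. The total size is $O(N^2+N\log(N/\varepsilon))=O(N^2+N\log(1/\varepsilon))$.

**Step 2. Removing the extreme singular values.** Let $k:=h(A)$ and $a:=s_{N-k}$. Write $(A^\top A)^{1/2}=\sum_is_iv_iv_i^\top$, and let $m_i$ be $s_i/a$ clipped to $[1,2^k]$. Put
$$M:=\sum_im_iv_iv_i^\top,\qquad T:=\sum_i\frac{s_i}{m_i}v_iv_i^\top.$$
Then $|Ax|=|MTx|$. By (2), $T-a\,\mathrm{Id}$ has rank at most $2k$, so $T$ is realized with size $O(N(k+1))$. Total variation is invariant under $T$. It therefore suffices to treat $M$, whose singular values lie in $[1,2^k]$.

**Step 3. The quadratic form.** Set
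$$\tau:=\eta/4,\qquad R:=\lceil\sqrt{N/\tau}\rceil,\qquad D:=[-R-1,R+1]^N,\qquad V:=\int g_M\ge2^{-kN}.$$
For an integer $\Delta\ge1$, let $\xi:=\lfloor\Delta x\rfloor$ and $Z:=\lfloor\Delta M\rfloor$, entrywise. For $x\in D$,
$$|Z\xi/\Delta^2-Mx|\le\big(N^{3/2}(R+2)+2^k\sqrt N\big)/\Delta.$$
With $\Delta:=\lceil C4^kN^2R^2/\tau\rceil$, the number $|Z\xi|^2/\Delta^4$ thus differs from $|Mx|^2$ by at most $\tau$.

Apply Lemma 3.1 to the numbers $\Delta(x_j+R+1)$, and then Lemma 3.3, both with $B=O(k+\log(N/\tau))$. This gives an NN $q$ of size $O(NB)$ which equals $|Z\xi|^2/\Delta^4$ on $D\setminus E$. Taking $\delta$ small in Lemma 3.1 makes $\operatorname{vol}(E)\le\tau V$ without changing the size.

**Step 4. The density.** Let $\beta:=\tau2^{-kN}(2R+2)^{-N}$, so that $\log(1/\beta)=O(NB)$. Define
$$f(x):=\Big(e_\beta\big(q(x)/2\big)-\sum_j(|x_j|-R)_+\Big)_+.$$
The sum is computed at the start and carried in one register, so $\operatorname{size}(f)=O(NB)$.

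We have $0\le f\le e_\beta(q/2)\le1$, with $f=e_\beta(q/2)$ on $[-R,R]^N$ and $f=0$ outside $D$. On $D\setminus E$,
$$|e_\beta(q/2)-g_M|\le\beta+\tau g_M.$$
Each coordinate has variance at most $1$ under $\gamma_M$, so $\gamma_M(|x|_\infty>R)\le N/R^2\le\tau$. Therefore
$$\|f-g_M\|_{L^1}\le\operatorname{vol}(E)+\beta\operatorname{vol}(D)+\tau V+\tau V\le\eta V.$$
After normalization, $d_{TV}(\gamma_M,\nu_{f,\mathbb R^N})\le\|f-g_M\|_{L^1}/V\le\eta$. □

### A.2 Proof of Lemma 4.2

**Step 1. A random flag.** Set $F_0:=P$. Given a face $F_j$ with centroid $c_j$, choose a facet $F_{j+1}$ of it with probability proportional to the volume of $\operatorname{conv}(c_j,F_{j+1})$.

The simplices $\operatorname{conv}(c_0,\dots,c_n)$ triangulate $P$, and each is selected with probability proportional to its volume. Hence we may write
$$X=c_0+\sum_{j=1}^nT_jD_j,\qquad D_j:=c_j-c_{j-1}.$$
Here $T_1\ge\dots\ge T_n$ are the order statistics of $n$ independent uniform variables on $[0,1]$, independent of the flag.

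The pyramid over $F_{j+1}$ has centroid $c_j+\frac{n-j}{n-j+1}D_{j+1}$, and these centroids average to $c_j$. Thus the $D_j$ are martingale differences. With $d_j:=\mathbb E|D_j|^2$,
$$\mathbb E\big[|X|^2\mid T\big]=|c_0|^2+\sum_jd_jT_j^2.$$

**Step 2. A covariance.** The sum $L:=\sum_jT_j$ has variance $n/12$, and
$$\mathbb E[L\mid T_j]=\frac{j-1}2+\frac{n+1}2T_j.$$
Since $T_j$ has the law $\mathrm{Beta}(n+1-j,j)$,
$$\operatorname{Cov}(T_j^2,L)=\frac j{n+3}\,\mathbb ET_j^2,\qquad\operatorname{Var}T_j=\frac{j\,\mathbb ET_j^2}{(n+1)(n+2-j)}.$$
Put $\Lambda:=\sum_jj\,d_j\,\mathbb ET_j^2$. Then $\operatorname{Cov}(|X|^2,L)=\Lambda/(n+3)$, and the Cauchy–Schwarz inequality gives
$$\big(\operatorname{Var}|X|^2\big)^{1/2}\ge c\,n^{-3/2}\Lambda.\tag{8}$$

**Step 3. A volume comparison.** Let $k:=\lceil n/\log_2m\rceil\le n$ and
$$\hat X:=c_0+\sum_{j<k}(\mathbb ET_j)D_j.$$
Every face has at most $m$ facets, so $\hat X$ takes at most $m^{k-1}\le2^n$ values. Moreover,
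$$\mathbb E|X-\hat X|^2=\sum_{j<k}d_j\operatorname{Var}T_j+\sum_{j\ge k}d_j\,\mathbb ET_j^2\le\Lambda/k.$$
By Markov's inequality, $2^n$ balls of radius $\sqrt{2\Lambda/k}$ cover at least half of $P$. Since $\omega_n\le(2\pi e/n)^{n/2}$, it follows that $\Lambda\ge c\,kn\operatorname{vol}(P)^{2/n}$. Insert this into (8). □

### A.3 Proof of Proposition 4.3

We work in the coordinates $z=Ax$ and put $n:=N-1$. In each cell $P$, choose a unit vector $u$ such that the network is constant on the slices $P_t:=P\cap\{u\cdot z=t\}$.

**Step 1. Total variation.** Let $W:=\operatorname{size}(f)+4N$ and let $P$ be good. By (4), on $P_t\cap G$ the function $|z|^2$ is within $8\eta$ of a constant.

Call a slice *full* if $\operatorname{vol}_n(P_t\cap G)\ge\operatorname{vol}_n(P_t)/672>0$. By (5), full slices carry at least half of $\nu(P\cap G)$.

We use the Carbery–Wright inequality [6, Theorem 8]. For $X$ uniform on a convex body and a nonzero polynomial $q$ of degree at most two, it states that
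$$\mathbb P(|q(X)|\le a)\le C\big(a/\|q(X)\|_{L^2}\big)^{1/2}.$$
Hence $|z|^2$ has standard deviation at most $C\eta$ on a full slice. By Lemma 4.2, such a slice has volume at most
$$v:=\big(C\eta\log W/\sqrt n\big)^{n/2}.$$
On $P_t\cap G$ we have $p\le7(2\pi)^{-1/2}e^{-t^2/2}$. Integration in $t$ gives $\nu(P\cap G)\le14v$, and so $\gamma(P\cap G)\le98v$. Summing over good cells, Lemma 4.1 yields
$$1/48\le98\cdot2^Wv.\tag{9}$$

Put $\lambda:=\log(N/\eta)$. If $W\le N\lambda$, then $\log W\le2\lambda$, and (9) gives
$$W\log2\ge\tfrac n2\big(\tfrac12\lambda-\log\lambda-C\big)-C.$$
In either case $\operatorname{size}(f)=W-4N\ge cN\lambda$ once $\lambda$ exceeds an absolute constant. For smaller $\lambda$, the product $N\lambda$ is bounded and $\operatorname{size}(f)\ge1$ suffices.

**Step 2. The uniform norm.** Use the cells of $f-1/2$, with $W:=\operatorname{size}(f)+4N+1$. On them $g_A\ge1/4$, so $|z|\le2$.

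On each slice, $g_A$ varies by at most $2\varepsilon$, and hence $|z|^2$ varies by at most $16\varepsilon$. By convexity and the parallelogram identity, the slice has diameter at most $8\sqrt\varepsilon$. Each cell thus has volume at most $4\omega_n(8\sqrt\varepsilon)^n$.

The cells cover the ball of radius $1/2$ up to a null set, and this ball has volume at least $\frac12\omega_n4^{-n}$. Therefore $2^W\ge\frac18(32\sqrt\varepsilon)^{-n}$, which gives
$$\operatorname{size}(f)\ge cN\log(1/\varepsilon)-CN.$$
Also $\operatorname{size}(f)\ge N$, since $f$ must depend on every input. The two bounds together prove the claim. □

### A.4 Proof of Proposition 4.5

By invariance of Haar measure, assume $A=\operatorname{diag}(s_1,\dots,s_N)$. Write
$$F:=AO,\qquad h:=h(A),\qquad\kappa:=2^{(h-1)/2},\qquad m:=\lceil N/2\rceil.$$
We take $c_1\le1/64$, so that $W\le N^2$. We take $C_1$ so large that $h\ge32$ and that each of the finitely many expressions $CN^C$ below is at most the required positive power of $\kappa$. In particular $\log_2\kappa\ge h/4$, and (3) is at most $\kappa^W$.

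The minimality of $h$ gives $s_h>\kappa^2s_{N-h+1}$. Hence at least one of the following holds:
$$\text{(I)}\quad s_h\ge\kappa s_m,\qquad\qquad\text{(II)}\quad s_m\ge\kappa s_{N-h+1}.$$

**Claim.** *There are a coordinate projection $\Pi$ of rank $r$, an integer $d$ with $dr\ge Nh/4$, and a family of at most $\kappa^{CW}$ matrix-valued rational maps, all independent of $O$, with the following properties. Each map has at most $2W$ variables, and its numerators and common denominator have degree at most $\kappa$. Whenever $F$ is $W$-coverable, one of the maps takes a symmetric value $Y$ such that*
$$0\preceq Y\preceq\mathrm{Id},\qquad Y\text{ has at least }d\text{ eigenvalues}\ge1/2,\tag{10}$$
$$\|\Pi OY\|\le\kappa^{-1/3}.\tag{11}$$

Steps 1 and 2 prove the claim in the two cases. Steps 3 and 4 deduce the proposition.

**Step 1. Case (I): one large cell.** Scale so that $s_m=1$. Let $\Pi$ project onto the first $h$ coordinates, and let $d:=\lceil N/4\rceil$. Then $\kappa|\Pi Ov|\le|Fv|$ for all $v$. Moreover, $|Fv|\le|v|$ on a subspace of dimension at least $N/2$.

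The standard Gaussian density is at most $1$. So some polytope $P=P_S$ of the covering family has $\operatorname{vol}(FP)\ge2^{-W}/48$. Write its defining inequalities as $a_i\cdot x+b_i\ge0$, $1\le i\le W$, and let $x_0$ be its centroid. Put $t_i:=(a_i\cdot x_0+b_i)^{-1}$ if $a_i\ne0$, and $t_i:=0$ otherwise. Consider the Dikin ellipsoid
$$\mathcal E:=\{v:\ v^\top Hv\le1\},\qquad H:=\sum_it_i^2a_ia_i^\top.$$

The Minkowski–Radon inclusion $-(P-x_0)\subset N(P-x_0)$, see [4], gives $-1\le t_ia_i\cdot v\le N$ for $v\in P-x_0$. Hence
$$\mathcal E\subset P-x_0\subset N\sqrt W\,\mathcal E.$$
The first inclusion and the symmetry of $\mathcal E$ show that all semiaxes of $F\mathcal E$ are at most $\rho$. Equivalently,
$$|Fv|^2\le\rho^2\,v^\top Hv\quad\text{for all }v.\tag{12}$$
The second inclusion shows that the product of these semiaxes is at least $2^{-W}N^{-CN}$.

Suppose that more than $N/4$ semiaxes were shorter than $\kappa^{-1/2}$. Then
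$$\kappa^{N/8}\le2^WN^{CN}\rho^N\le\kappa^{N/16}N^{CN}\rho^N,$$
which is false by the choice of $C_1$. Thus $v^\top Hv\le\kappa|Fv|^2$ on a subspace of codimension at most $N/4$. It follows that $v^\top Hv\le\kappa|v|^2$ on a subspace of dimension at least $d$. By the min–max principle,
$$Y:=(\mathrm{Id}+H/\kappa)^{-1}$$
satisfies (10). Since $YHY\preceq\kappa\,\mathrm{Id}$, (12) gives
$$\kappa|\Pi OYv|\le|FYv|\le\rho\sqrt\kappa\,|v|,$$
and (11) follows.

For a fixed graph and a fixed $S$, regard the $t_i$ as free variables. Then $Y$ is a rational function of $(\theta,t)\in\mathbb R^{2W}$ of degree at most $N(2W+2)\le\kappa$. There are at most $\kappa^W2^W$ choices of the graph and of $S$.

**Step 2. Case (II): a few vertices.** Scale so that $s_{N-h+1}=1$. Let $\Pi$ project onto the first $m$ coordinates, and let $d:=h$. Let $\pi:\mathbb R^N\to\mathbb R^h$ retain the last $h$ coordinates. Then, for all $v$,
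$$\kappa|\Pi Ov|\le|Fv|,\qquad|\pi Fv|\le|v|.$$

For a unit vector $u\in\mathbb R^h$, the slab $\{|u\cdot\pi Fx|<1/48\}$ has $\gamma_F$-measure less than $1/48$. By convexity, some vertex $x$ of a polytope in the covering family therefore satisfies
$$|u\cdot\pi Fx|\ge1/48.\tag{13}$$
In particular, the images of the vertices under $\pi F$ span $\mathbb R^h$.

Choose $h$ vertices, as the columns of a matrix $X$, so that $Z:=\pi FX$ has maximal absolute determinant. By Cramer's rule, every vertex $x$ satisfies $\pi Fx=Zw$ for some $w$ with $|w|_\infty\le1$. Then (13) implies $|Z^\top u|_1\ge1/48$ for every unit vector $u$. So the least singular value of $Z$ is at least $1/(48\sqrt h)$.

Consequently, for all $w\in\mathbb R^h$,
$$|Xw|\ge|Zw|\ge\frac{|w|}{48\sqrt h},\qquad\kappa|\Pi OXw|\le|FXw|\le\rho\sqrt h\,|w|.$$
The orthogonal projection $Y:=X(X^\top X)^{-1}X^\top$ thus has rank $h$ and satisfies $\|\Pi OY\|\le48\rho h/\kappa$. This proves (10) and (11).

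A vertex is determined by a set $S$ and by $N$ independent equations $\ell_{S,i}=0$. There are at most $4^W$ such choices. For each of them, Cramer's rule expresses a nonzero multiple of the vertex as a polynomial in $\theta$ of degree at most $NW$.

Rescaling the columns of $X$ does not change $Y$. Hence $Y$ is rational in $\theta$, of degree at most $2hNW\le\kappa$. The number of maps is at most $\kappa^W4^{hW}\le\kappa^{9W}$. The claim is proved.

**Step 3. Discretizing the values.** We use Warren's theorem [18] in the form of [7, Corollary 2.1]. It implies that $s$ real polynomials of degree at most $D$ in $w$ variables realize at most $(8eDs)^w$ sign vectors in $\{-1,0,1\}^s$.

Fix one of the maps, with entries $p_{ij}/q$, and put $\zeta:=\kappa^{-1/3}/N$. Apply the theorem to $q$ and to the polynomials
$$p_{ij}-l\zeta q,\qquad l\in\mathbb Z,\quad|l|\le1/\zeta+1.$$
There are at most $\kappa$ of these.

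Values satisfying (10) have entries in $[-1,1]$. Two such values arising from the same sign vector therefore differ by at most $\zeta$ in each entry, and by at most $\kappa^{-1/3}$ in norm.

Over all maps, the values satisfying (10) are thus covered by at most $\kappa^{C_2W}$ classes of diameter at most $\kappa^{-1/3}$. The constant $C_2$ is absolute. No bound on the weights has been used.

**Step 4. The union bound.** In each class fix an element $Y_0$. Fix also a $d$-dimensional space $E$ spanned by eigenvectors of $Y_0$ with eigenvalues at least $1/2$. If some $Y$ in the class satisfies (11), then $\|\Pi OY_0\|\le2\kappa^{-1/3}$, and hence
$$\|\Pi O|_E\|\le4\kappa^{-1/3}.$$

For a fixed $E$ and any $\delta>0$,
$$\mathbb P\big(\|\Pi O|_E\|\le\delta\big)\le(3N\delta)^{dr}.\tag{14}$$
To see this, let $\Xi$ be an $N\times d$ standard Gaussian matrix. Its polar factor has the law of $O|_E$ and is independent of $\|\Xi\|$. Markov's inequality gives $\mathbb P(\|\Xi\|\le2N)\ge3/4$. When this event and the event in (14) both occur, the $dr$ entries of $\Xi$ selected by $\Pi$ have modulus at most $2N\delta$. That has probability at most $(2N\delta)^{dr}$, which proves (14).

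By (14), each class accounts for probability at most
$$(12N\kappa^{-1/3})^{dr}\le\kappa^{-dr/4}\le\kappa^{-Nh/16}.$$
Choose $c_1:=\min\{1/64,\,1/(32C_2)\}$. The total probability is then at most
$$\kappa^{C_2W-Nh/16}\le\kappa^{-Nh/32}\le2^{-N}.\qquad\square$$
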